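# Hub Location in Fixed Dimension Is No Harder to Approximate than Single Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single allocation hub location problem in the Euclidean plane and, more generally, in metric spaces of bounded doubling dimension. The flows are arbitrary and may include flows from a node to itself. Inter-hub costs are discounted by a common factor $\alpha\in[0,1]$. The candidate sites, their fixed costs and a bound $p$ on the number of hubs are part of the input. We show that for every $\varepsilon>0$ there is a constant $q$ such that any $\rho$-approximation algorithm for allocating nodes to at most $q$ fixed hubs yields a $(\rho+\varepsilon)$-approximation algorithm for the whole problem. We also show that an exchange heuristic, which evaluates hub sets by the LP relaxation of the allocation problem, minimizes that evaluation within a factor $1+\varepsilon$. In these spaces we obtain polynomial time approximation schemes for multiple allocation with arbitrary flows, and for single allocation when the flows are at most a constant times those of a product-form gravity model. For single allocation with arbitrary flows we obtain the ratio $1+\alpha+\varepsilon$, and in the plane also $1+2/\pi+\varepsilon$.

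## 1. INTRODUCTION

The design of a hub network, as formulated by O'Kelly [13], involves two decisions. One selects the hubs, and one connects every node to a hub. A flow travels from its origin to the hub of the origin, then at a discounted rate to the hub of the destination, and then to the destination. Sohn and Park isolated the second decision. They showed that it is polynomially solvable for two fixed hubs [16] and NP-hard for three [17], and that its LP relaxation is almost always integral in experiments. To locate the hubs they enumerated all hub sets. They left for further research the problem of determining the number of hubs, their locations and the allocation together, in the presence of fixed costs.

Approximation algorithms have been studied separately for the two settings. For fixed hubs and metric costs, Iwasa et al. [10] gave a 2-approximation algorithm, and Ando and Matsui [1] obtained the ratio $1+2/\pi$ in the plane. When the hubs must also be located, the published guarantees are weaker. Benedito and Pedrosa [5] gave constant ratios in general metric spaces, including 2.48 for single allocation with fixed hub costs. Jost [11] improved the constants for multiple allocation, in which every flow chooses its own two hubs. Without interaction between hubs, the problems become $p$-median and facility location. These have polynomial time approximation schemes (PTAS) in the plane (Arora et al. [3]), and local search is a PTAS in fixed dimension (Cohen-Addad et al. [6], Friggstad et al. [8]). A $p$-median scheme followed by nearest hub allocation gives the ratio $1+2\alpha+\varepsilon$ for the $p$-hub median problem.

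The main purpose of this paper is to prove that, in fixed dimension, the subproblem of [17] contains the entire difficulty of approximation. The best ratio attainable for hub location is the supremum, over constants $q$, of the best ratio attainable for allocation to $q$ fixed hubs (Theorem 2 and Corollary 3). In this statement both problems allow flows from a node to itself. A restriction on the metric is necessary: for $\alpha=0$ allocation is trivial, while facility location in general metrics has no PTAS unless P = NP [9].

We also analyze exchange heuristics of the kind used by Klincewicz [12], with exchanges of constant size and with the allocation LP as the evaluation (Theorem 1). In fixed dimension the two theorems give the following guarantees. Each holds with fixed hub costs, with a bound on the number of hubs, or with both.

| Allocation | Flows | Guarantee |
|---|---|---|
| multiple | arbitrary | PTAS |
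| single | at most a constant times product-form flows | PTAS |
| single | arbitrary | $1+\alpha+\varepsilon$ |
| single, Euclidean plane | arbitrary | $\max\{1+2\alpha/\pi,\,4/\pi\}+\varepsilon$ |

We know of no earlier PTAS for these hub problems with the number of hubs as part of the input.

Lemmas 1 and 2 below adapt the partition of two solutions used by Friggstad et al. [8]. The grouping by scale, the pairing of nearby hubs, the thinning and the balancing all have counterparts there. Three further difficulties arise for hubs. A node need not use its nearest hub, the costs of different nodes interact, and the cost of a hub set cannot be evaluated to arbitrary accuracy. We handle the first two by placing the nodes themselves in the partition. We handle the third by applying the allocation algorithm to small regions, in such a way that its loss is incurred essentially once for each cost term.

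Section 2 gives the formulation and its complexity. Section 3 decomposes the difference between two hub sets into small exchanges. Section 4 treats the exchange heuristic, and Section 5 gives the reduction to a bounded number of fixed hubs. Section 6 contains concluding remarks.

## 2. FORMULATION AND THE COMPLEXITY OF THE PROBLEM

Let $(X,d)$ be a metric space in which every ball can be covered by $\Lambda$ balls of half its radius, where $\Lambda$ is a constant. Every normed space of fixed dimension has this property. An *$x$-net* of a finite set is a maximal subset whose pairwise distances exceed $x$. Every point of the set is within distance $x$ of the net. A set of diameter at most $cx$ whose pairwise distances exceed $x$ has size bounded in terms of $c$ and $\Lambda$.

The data are as follows.

- $N$: a set of $n$ nodes located in $X$. Locations may coincide.
- $K\subseteq X$: a finite set of candidate sites.
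- $F_k\ge0$: the fixed cost of site $k$. We write $F(S)=\sum_{k\in S}F_k$.
- $p\le |K|$: the largest number of hubs allowed.
- $v_{ij}\ge0$: the flow from $i$ to $j$. A flow $v_{ii}$ is called a *loop*.
- $\mu_i=\sum_j(v_{ij}+v_{ji})$: the total flow at node $i$.
- $\alpha\in[0,1]$: the discount factor.

A *hub set* is a nonempty set $S\subseteq K$ with $|S|\le p$. For any map $f:N\to X$, let

$$T(f)=\sum_i\mu_i\,d(i,f_i)+\alpha\sum_{i\ne j}v_{ij}\,d(f_i,f_j).\tag{1}$$

The first sum consists of the *access terms* and the second of the *pair terms*. The single allocation hub location problem is

**(HL)** Minimize $F(S)+T(f)$ over hub sets $S$ and allocations $f:N\to S$.

It contains the $p$-hub median problem ($F=0$) and the uncapacitated hub location problem ($p=|K|$). A fixed cost for an access link that is proportional to its length can be expressed as a loop. The allocation problem is

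**(SA$_q$)** Given a set $H\subseteq X$ of at most $q$ hubs, minimize $T(f)$ over $f:N\to H$.

Three facts follow from the triangle inequality and $\alpha\le1$.

- **(F1)** Moving $f_i$ a distance $x$ changes $T$, and any partial sum of its terms, by at most $2\mu_ix$.
- **(F2)** Reallocating a node located at a hub to that hub does not increase $T$.
- **(F3)** The quantity $L=\alpha\sum_{i\ne j}v_{ij}d(i,j)$ satisfies $L\le T(f)$ for every $f$.

For fixed hubs $S$, the relaxation of Skorin-Kapov et al. [15] becomes

$$LP(S)=\min\ \sum_i\mu_i\sum_{k\in S}d(i,k)x_{ik}+\alpha\sum_{i\ne j}v_{ij}\sum_{k,l\in S}d(k,l)x_{ijkl}$$

$$\text{s.t.}\quad\sum_kx_{ik}=1,\qquad\sum_lx_{ijkl}=x_{ik},\qquad\sum_kx_{ijkl}=x_{jl},\qquad x\ge0 .$$

A solution specifies a distribution for each $f_i$ and a consistent joint distribution for each pair $(f_i,f_j)$. Fact (F3) holds for $LP(S)$ as well.

As usual, we treat arithmetic on distances as exact. Both $LP(S)$ and the optimal allocation cost are within a factor 3 of $L+\sum_i\mu_id(i,S)$. Hence every positive objective value below has a logarithm bounded in absolute value by a polynomial in the input size. A search that lowers the objective by an inverse polynomial fraction at every step therefore stops after polynomially many steps.

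The next two propositions delimit what can be done for fixed hubs. The first is the reduction of [17], drawn in the plane.

**Proposition 1.** For every fixed $\alpha\in(0,1]$, (SA$_3$) in the Euclidean plane has no PTAS unless P = NP.

**Proof.** Dahlhaus et al. [7] transform a graph with $m$ edges into a 3-terminal cut instance of total weight $O(m)$. Its optimum is a fixed multiple of $m$ minus the size of a maximum cut. Place the terminals, as hubs, at the corners of a unit equilateral triangle. Place all other vertices at its center, and use the edge weights as flows.

By (F2) we may allocate the terminals to themselves. The cost is then a known number of order $m$ plus $\alpha$ times the weight of the 3-terminal cut. A maximum cut has at least $m/2$ edges, so a PTAS would give a PTAS for the maximum cut problem. This implies P = NP [2]. $\square$

**Proposition 2.** An allocation to $S$ of cost at most $(1+\alpha)LP(S)$ can be found in polynomial time. In the Euclidean plane the factor $\max\{1+2\alpha/\pi,4/\pi\}$ can also be attained.

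For $\alpha=1$ these are the ratios of [10] and [1]. The Appendix gives a short proof in our notation.

## 3. DECOMPOSITION OF THE DIFFERENCE BETWEEN TWO HUB SETS

Fix $\gamma\in(0,1)$ and $R\ge5/\gamma$. We call a quantity *bounded* if it is at most a function of $\gamma$, $R$ and $\Lambda$.

### 3.1. A RANDOM PARTITION BY PLACE AND SCALE

Let $Y$ be the set of locations of the nodes and candidate sites. A *mark* is a pair $(z,r)$ with $z\in Y$ and $r>0$. Two marks $(z,r)$ and $(z',r')$ are *close* if

$$\max\{r,r',d(z,z')\}\le R\min\{r,r'\}.$$

**Lemma 1.** There are a bounded integer $J$, a bounded number $B\ge2^J$, and a random partition of the marks into *blocks* with the following properties.

(a) Every block has the form $C\times[w,2^Jw)$. Its *base* $w$ is a power of two, and its *cell* $C\subseteq Y$ has diameter at most $Bw$.

(b) Two close marks lie in different blocks with probability at most $\gamma$.

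(c) For each $w$, the cells that can occur can be listed in polynomial time.

**Proof.** Let $J=\lceil2(1+\log_2R)/\gamma\rceil$. Divide the values of $\lfloor\log_2r\rfloor$ into runs of $J$ consecutive integers, with a uniformly random offset. For close marks these values differ by at most $1+\log_2R$. They therefore fall in different runs with probability at most $\gamma/2$.

Each run corresponds to a range $[w,2^Jw)$ of radii. Put $\Delta=Q2^Jw$, with $Q\ge1$ chosen below, and fix an ordered $\Delta$-net of $Y$. Draw $\tau$ uniformly from $[1,2]$ and assign each point to the first net point within distance $\tau\Delta$. This gives cells of diameter at most $4\Delta$.

Points $z,z'$ are separated only if $\tau\Delta$ lies between their distances to some net point that is within $2\Delta$ of one of them. There are at most $c=c(\Lambda)$ such net points. For close marks in the same run, separation thus has probability at most $c\,d(z,z')/\Delta\le cR/Q$. Take $Q=\lceil 2cR/\gamma\rceil$ and $B=4Q2^J$.

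Finally, the cells change at no more than $|Y|^2$ values of $\tau$, which gives (c). $\square$

### 3.2. EXCHANGES

Let $S$ and $O$ be hub sets, and define the 1-Lipschitz function

$$D(z)=\max\{d(z,S),d(z,O)\}.$$

We first give a mark to every hub in the symmetric difference $S\triangle O$. These marks do not depend on the random partition.

Scan $S\cup O$ in nondecreasing order of $D$. *Select* $z$ if $d(z,y)>2D(z)$ for every previously selected $y$. Then

$$\text{every }u\in S\cup O\text{ has a selected }y\text{ with }D(y)\le D(u)\text{ and }d(u,y)\le2D(u).\tag{2}$$

For a selected $z\in S\triangle O$, let $z^+$ be a nearest hub of the other set, so that $d(z,z^+)=D(z)$. We call $\{z,z^+\}$ a *guard pair*. Guard pairs are disjoint, since the closed balls of radius $D(z)$ around the selected points $z$ are disjoint.

We have $D(z)/2\le D(z^+)\le D(z)$. The upper bound is immediate. If the lower bound failed, (2) applied to $z^+$ would give a point selected before $z$ and within $2D(z)$ of $z$, which is impossible.

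Give both members of a guard pair the mark $(z,D(z))$. Give every other $u\in S\triangle O$ the mark $(u,D(u))$. In all cases the mark $(z_u,r_u)$ of $u$ satisfies

$$D(u)\le r_u\le2D(u),\qquad d(u,z_u)\le r_u.\tag{3}$$

**Lemma 2.** There is a bounded $s$ with the following property. For every outcome of the partition there are hub sets $S_t$, and an assignment of an index $t$ to each block, satisfying (i)–(iv). Here $t(u)$ denotes the index of the block containing the mark of $u$.

(i) Each index is assigned to at most $s$ blocks, and $|S_t\triangle S|\le s$. At most $2p$ of the sets $S_t$ differ from $S$.

(ii) Every $S_t$ contains $S\cap O$. Every hub of $S\setminus O$ is missing from exactly one $S_t$. Moreover, $\sum_t\big(F(S_t)-F(S)\big)\le F(O)-F(S)$.

(iii) $d(u,S_t)\le3D(u)$ for all $u\in S\cup O$ and all $t$.

(iv) $d(u,S_t)\le\gamma D(u)$ if $u\in S\setminus O$ and $t\ne t(u)$, and also if $u\in O\setminus S$ and $t=t(u)$.

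**Proof.** Consider a block of base $w$ that contains hub marks. By (3), its hubs have $D(u)\ge w/2$ and form a set of diameter at most $3Bw$. Define its *core* as the union of its guard pairs, a $(\gamma w/2)$-net of its hubs in $S$, and a $(\gamma w/2)$-net of its hubs in $O$. The selected hubs of the block are more than $2w$ apart. Hence every core has size at most a bounded integer $M$.

We form two kinds of *pieces*. A core piece closes the hubs of a core that belong to $S$ and opens those that belong to $O$. A singleton piece closes one hub of $S\setminus O$ that lies in no core. The *surplus* of a piece is the number of hubs it opens minus the number it closes. The surpluses add up to at most $|O|-|S|\le p-|S|$. Add $p-|S|$ empty pieces with nominal surplus $-1$, and then enough empty pieces with nominal surplus $+1$ to make the total zero.

Every nonempty collection of pieces with total zero has a nonempty subcollection of at most $2M+1$ pieces with total zero. To see this, take pieces one at a time. Choose a negative surplus when the running sum is positive, and a nonnegative surplus otherwise. The running sum stays in $[-M,M]$, so one of its values is repeated within $2M+1$ steps.

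By repeating this argument, divide all pieces into groups of at most $2M+1$ pieces, each with total zero. Let $S_t$ be the result of applying group $t$ to $S$. Then $|S_t|\le|S|+(p-|S|)=p$. A block with a core receives the index of the group containing that core. Every other block receives an index of its own, with $S_t=S$.

Each hub of $S\setminus O$ is closed once, and each hub of $O\setminus S$ is opened at most once. This gives (i), with $s=M(2M+1)$, and (ii). Every $S_t$ contains $S\cap O$ and one member of each guard pair. Hence (2) gives (iii), and in particular $S_t\ne\emptyset$. The two nets in each core give (iv). $\square$

We now describe how a node takes part in the exchanges. Suppose that node $i$ is given hubs $f_i\in S$ and $o_i\in O$, and a *radius*

$$r_i\ge\max\{d(i,f_i),d(i,o_i)\},$$

all independent of the partition. If $r_i>0$, let $t(i)$ be the index of the block containing the mark $(i,r_i)$. We say that $i$ is *active* at this index. If $r_i=0$, then $f_i=o_i\in S\cap O$, and $i$ is never active.

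Put $y_t(i)=o_i$ if $i$ is active at $t$, and $y_t(i)=f_i$ otherwise. The hub $y_t(i)$ need not be open in $S_t$, so let $g_t(i)$ be the hub of $S_t$ nearest to it. Ties are broken in a fixed order. The total displacement of node $i$ is

$$e_i=\sum_td\big(y_t(i),g_t(i)\big).$$

Here and below, sums over $t$ have finitely many nonzero terms.

**Lemma 3.** $\mathbb E\,e_i\le16\gamma r_i$.

**Proof.** We may assume $r_i>0$. Let $u$ be $f_i$ or $o_i$. Then $D(u)\le d(f_i,o_i)\le2r_i$. If $u\in S\cap O$, it contributes nothing to $e_i$.

Otherwise $u$ contributes at no more than one index, because $f_i$ is closed only once and $o_i$ is used only once. By (iii) and (iv), its contribution is at most

$$\gamma D(u)+3D(u)\,\mathbf 1\{t(u)\ne t(i)\}.$$

The first term is at most $2\gamma r_i$. If $D(u)\le\gamma r_i$, the second is at most $3\gamma r_i$. If $D(u)>\gamma r_i$, then (3) gives $\gamma r_i<r_u\le4r_i$ and $d(z_u,i)\le5r_i$. The two marks are then close, and the second term has expectation at most $6\gamma r_i$. Thus each of the two hubs contributes at most $8\gamma r_i$ in expectation. $\square$

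## 4. AN EXCHANGE HEURISTIC BASED ON THE LP RELAXATION

Let $V(S)=F(S)+LP(S)$. The minimum of $V$ over all hub sets is a lower bound for (HL).

**Theorem 1.** For every $\varepsilon\in(0,1]$ there is $s=s(\varepsilon,\Lambda)$ with the following property. Suppose that a hub set $S$ satisfies

$$V(S')\ge\Big(1-\frac{\varepsilon}{200p}\Big)V(S)\quad\text{for every hub set }S'\text{ with }|S'\triangle S|\le s.$$

Then $V(S)\le(1+\varepsilon)V(O)$ for every hub set $O$. Such a set $S$ can be found in polynomial time for fixed $\varepsilon$ and $\Lambda$. The same implication holds if $V$ is defined with the optimal allocation cost in place of $LP$.

**Proof.** Use Section 3 with $\gamma=\varepsilon/200$ and $R=5/\gamma$. Take optimal LP solutions for $S$ and for $O$. Draw $f_i$ from the first and, independently, $o_i$ from the second. For a pair of nodes, draw $(f_i,f_j)$ and $(o_i,o_j)$ independently from the two joint distributions. Each term of (1) involves at most two nodes, so its expectation is defined. Expectations of $T$ below are taken term by term.

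Set $r_i=d(i,f_i)+d(i,o_i)$. For a fixed partition, $g_t(i)$ is a function of $(i,f_i,o_i)$. The distributions of $g_t(i)$ and of $(g_t(i),g_t(j))$ therefore form a feasible LP solution for $S_t$. By (ii) and (F1),

$$\mathbb E\sum_t\big(V(S_t)-V(S)\big)\le F(O)-F(S)+\mathbb E\sum_t\big(T(y_t)-T(f)\big)+2\sum_i\mu_i\,\mathbb Ee_i.\tag{4}$$

We compare $\sum_t(T(y_t)-T(f))$ with $T(o)-T(f)$. The access terms agree. The terms of a pair $i,j$ also agree, unless $i$ and $j$ are active at two different indices. In that case the excess, divided by $\alpha v_{ij}$, is

$$d(o_i,f_j)+d(f_i,o_j)-d(f_i,f_j)-d(o_i,o_j)\le2\min\{d(f_i,o_i),d(f_j,o_j)\}\le2\min\{r_i,r_j\}.$$

If the marks of $i$ and $j$ are close, this case has probability at most $\gamma$. If they are not close, then $\min\{r_i,r_j\}\le\gamma\max\{r_i,r_j,d(i,j)\}$. Either way, the excess averaged over the partition is at most $2\gamma(r_i+r_j+d(i,j))$.

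Now $\sum_i\mu_i\mathbb Er_i\le V(S)+V(O)$ and $L\le V(S)$. By Lemma 3, the right side of (4) is at most

$$V(O)-V(S)+36\gamma\big(V(S)+V(O)\big).$$

By (i) and the hypothesis, the left side is at least $-2\gamma V(S)$. Hence

$$V(S)\le\frac{1+36\gamma}{1-38\gamma}\,V(O)\le(1+\varepsilon)V(O).$$

To find $S$, start from any hub set and make an exchange whenever it violates the hypothesis. Each step solves $|K|^{O(s)}$ linear programs. The proof for optimal allocations is the same, with point masses as the distributions. $\square$

**Corollary 1.** In spaces of bounded doubling dimension, the multiple allocation version of (HL) has a PTAS for arbitrary flows.

**Proof.** Give every flow private copies of its origin and destination. Single allocation of the copies is exactly multiple allocation of the original nodes. The LP now separates into one problem for each flow, and each is solved by a point mass. Thus $V(S)$ is the true cost of $S$. $\square$

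**Corollary 2.** In spaces of bounded doubling dimension, (HL) has a $(1+\alpha+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. In the Euclidean plane it also has one with ratio $\max\{1+2\alpha/\pi,4/\pi\}+\varepsilon$.

**Proof.** Apply Proposition 2 to the hub set given by Theorem 1. $\square$

Theorem 1 also supplies the lower bound $V(S)/(1+\varepsilon)$ for the whole problem. In particular, if the LP for the final hub set is integral, its solution is certified to be within $1+\varepsilon$ of the optimum.

## 5. REDUCTION TO A BOUNDED NUMBER OF FIXED HUBS

**Theorem 2.** For every $\varepsilon\in(0,1]$ there is $q=q(\varepsilon,\Lambda)$ with the following property. Suppose that (SA$_q$), with loops allowed, has a polynomial time $\rho$-approximation algorithm $\mathcal A$ in the space $X$ with discount factor $\alpha$. Then (HL) has a polynomial time $(\rho+\varepsilon)$-approximation algorithm for the same $X$ and $\alpha$.

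We cannot simply evaluate every exchange by $\mathcal A$, because the error of one evaluation can exceed the gain of an exchange. We apply $\mathcal A$ only to the active nodes. Even then, a flow between two regions would suffer the factor $\rho$ in both. We avoid this by replacing long flows with loops.

### 5.1. THE ALGORITHM

By Proposition 2 we may assume $\rho\le2$. Put

$$\delta=\frac{\varepsilon}{20},\qquad\kappa=\frac{2+\delta}{\delta},\qquad\gamma=\frac{\delta}{450\kappa},\qquad R=\frac{8\kappa}{\gamma}.$$

First add loops so that every $\mu_i$ is multiplied by $1+\delta$. This multiplies the cost of each solution by a factor between $1$ and $1+\delta$. From now on $\mu_i$ and $T$ refer to the modified instance.

Call node $i$ *tame* if $d(i,f_i)\le\kappa\,d(i,S)$. Suppose that $A=d(i,f_i)>\kappa a$, where $a=d(i,S)$. Moving $i$ to its nearest hub changes the cost by at most

$$\mu_i(a-A)+\frac{\mu_i}{1+\delta}(A+a)\le0 .$$

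We call this operation *taming*. It increases neither $T$ nor any partial sum of $T$ that contains the access term of $i$.

The algorithm maintains a solution $(S,f)$ in which all nodes are tame. A *move* is specified by a hub set $S'$, a nonempty set $H\subseteq S'$, a set $I$ of active nodes, and radii $r_i$ for $i\in I$. A pair of distinct nodes is *charged* in the move if both belong to $I$, or if one of them, $i$, belongs to $I$ and their distance is at most $r_i/\gamma$. The move is carried out as follows.

1. Allocate every $j\notin I$ to the hub $g(j)$ of $S'$ nearest to $f_j$.
2. Build an allocation instance with hubs $H$ and nodes $I$, keeping all flows and loops within $I$. Treat each flow between $i\in I$ and $j\notin I$ as follows. If the pair is charged, replace $j$ by an auxiliary node located at the hub of $H$ nearest to $g(j)$. Otherwise, replace the flow by a loop of half its amount at $i$. This preserves $\mu_i$.
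3. Allocate $I$ by applying $\mathcal A$ to this instance. By (F2), the auxiliary nodes may be taken to use their own hubs. Then tame the nodes of $I$ with respect to $S'$.
4. Tame the remaining nodes.

The algorithm tries all $S'$ with $|S'\triangle S|\le s$, all $H$ with $|H|\le q$, and all $(I,r)$ in the list given by Lemma 4 below. It accepts a move if the true cost $C=F(S)+T(f)$ falls below $(1-\delta/(n+2p))C$. It stops when no move is accepted.

For the analysis, let $(O,o)$ be an optimal solution in which all nodes are tame, and let $C^*$ be its cost. We need radii of order $\kappa D(i)$ that can be guessed locally. For each integer $\ell$, fix a $2^\ell$-net $O_\ell$ of $O$. If $D(i)=0$, put $r_i=0$. Otherwise put $r_i=\kappa2^{\ell+1}$, where $\ell$ is the least integer such that

$$\max\{d(i,S),d(i,O_\ell)\}\le2^{\ell+1}.\tag{5}$$

Condition (5) holds if $D(i)\le2^\ell$, and it implies $D(i)\le2^{\ell+1}$. Consequently

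$$\kappa D(i)\le r_i\le4\kappa D(i).\tag{6}$$

By tameness, these are radii in the sense of Section 3.2. Let $I_t$ be the set of nodes active at index $t$.

**Lemma 4.** Without knowing $O$, one can compute in polynomial time a list that contains $(I_t,(r_i)_{i\in I_t})$ for every index $t$ and every outcome of the partition.

**Proof.** Every positive $D(i)$ is a distance in $Y$. By (6) and Lemma 1(c), we can therefore list polynomially many blocks that include all those containing node marks.

Fix such a block, with base $w$. To determine its nodes and their radii, it suffices to test (5) on the nodes of its cell for a bounded number of values of $\ell$. Indeed, once (5) holds for $\ell$, it holds for $\ell+1$. So we need only the $J$ values with $\kappa2^{\ell+1}\in[w,2^Jw)$ and the value just below them.

For each such $\ell$, the test involves only points of $O_\ell$ within $2^{\ell+1}$ of the cell. Their number is bounded, since $2^\ell\ge w/(4\kappa)$. We enumerate them as subsets of $K$. Finally, we enumerate all combinations of at most $s$ blocks. $\square$

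The algorithm thus runs in polynomial time for constant $q$.

### 5.2. PROOF OF THEOREM 2

**Choice of $H$.** Since $D$ is 1-Lipschitz, (6) gives

$$d(i,j)\le r_i/\gamma\quad\Longrightarrow\quad r_j\le4r_i+4\kappa r_i/\gamma\le Rr_i.\tag{7}$$

By Lemma 2(iii), $d(j,g_t(j))\le r_j+3\cdot2r_j=7r_j$. Hence, for $i\in I_t$, the hub $g_t(j)$ lies within $8Rr_i$ of $i$ whenever $d(i,j)\le r_i/\gamma$. This includes $j=i$.

For each block of index $t$ that contains node marks, let $w$ be its base, and take a $\gamma w$-net of the hubs of $S_t$ within $8RBw$ of its cell. Let $H_t$ be the union of these nets. Its size is bounded, and we define $q$ to be this bound. Each hub $g_t(j)$ just described is within $\gamma r_i$ of $H_t$.

Let $f^t$ be the allocation after Step 3 of the move $(S_t,H_t,I_t,r)$. If $I_t$ is empty, Steps 2 and 3 are omitted. Step 4 can only lower the cost.

Let $Q_t$ be the partial sum of $T$ consisting of the access terms of $I_t$ and the pair terms charged in this move. Put

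$$P_t=\sum_{i\in I_t}\mu_ir_i,\qquad P=\sum_tP_t,\qquad E=\sum_i\mu_ie_i .$$

We prove three estimates.

**Terms outside $Q_t$.** An inactive node $j$ moves a distance $d(y_t(j),g_t(j))$. By (F1), all such movements together cost at most $2E$.

Now let $i$ be active at $t$. The hub $u\in S$ nearest to $i$ has $D(u)\le2D(i)$, so Lemma 2(iii) gives $d(i,S_t)\le7D(i)$. By tameness, $d(f_i,f^t_i)\le r_i+7\kappa D(i)\le8r_i$. If the pair $i,j$ is not charged at $t$, this is at most $8\gamma d(i,j)$. Each pair has two ends, and each end is active at most once. Therefore

$$\sum_t\big(T(f^t)-T(f)\big)\le\sum_t\big(Q_t(f^t)-Q_t(f)\big)+2E+16\gamma L.\tag{8}$$

**The call to $\mathcal A$.** Consider any allocation of $I_t$, extended by $g_t$ on the other nodes. Its cost in the instance of Step 2 differs from $Q_t$ by at most $\gamma P_t$. Moving every $g_t(i)$, $i\in I_t$, to the nearest hub of $H_t$ raises $Q_t$ by at most $2\gamma P_t$. The optimum of that instance is thus at most $Q_t(g_t)+3\gamma P_t$, and

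$$Q_t(f^t)\le\rho\big(Q_t(g_t)+3\gamma P_t\big)+\gamma P_t .$$

Using (F1) and $\rho\le2$, we obtain

$$\sum_tQ_t(f^t)\le\rho\sum_tQ_t(y_t)+4E+7\gamma P.\tag{9}$$

**Each term is counted essentially once.** We claim that

$$\mathbb E\sum_t\big(\rho Q_t(y_t)-Q_t(f)\big)\le\rho T(o)-T(f)+4\gamma(L+P).\tag{10}$$

The access terms on the left equal those of $\rho T(o)-T(f)$. For a pair $i,j$, we divide by $\alpha v_{ij}$ and bound the excess of its contribution over $\rho d(o_i,o_j)-d(f_i,f_j)$. There are four cases.

i) Both nodes are active at the same index. The excess is zero.

ii) The pair is never charged. Then $r_i,r_j\le\gamma d(i,j)$. The excess is at most
$$d(f_i,f_j)-d(o_i,o_j)\le2r_i+2r_j\le4\gamma d(i,j).$$

iii) The pair is charged only at an index where exactly one node, say $i$, is active. Then $r_j\le\gamma d(i,j)$. The excess is
$$\rho\big(d(o_i,f_j)-d(o_i,o_j)\big)\le2\rho r_j\le4\gamma d(i,j).$$

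iv) The pair is charged at two indices. The excess is at most
$$\rho\big(d(o_i,f_j)+d(f_i,o_j)\big)\le4\big(d(i,j)+r_i+r_j\big).$$

Case iv) requires $r_i,r_j>0$ and $d(i,j)\le\min\{r_i,r_j\}/\gamma$. This condition does not depend on the partition, and it excludes cases ii) and iii). By (7), it also makes the two marks close, so case iv) has probability at most $\gamma$. For every pair, the expected excess is therefore at most $4\gamma(d(i,j)+r_i+r_j)$. This proves (10).

**Conclusion.** Let $C_t=F(S_t)+T(f^t)$. Combining (8), (9), (10), Lemma 2(ii) and the bound $\mathbb EE\le16\gamma P$ from Lemma 3 gives

$$\mathbb E\sum_t(C_t-C)\le F(O)+\rho T(o)-C+107\gamma P+20\gamma L.$$

By (6), $P\le4\kappa(C+C^*)$, and by (F3), $L\le C$. The right side is therefore at most $\rho C^*-C+\delta(C+C^*)$.

At most $n+2p$ indices have $I_t\ne\emptyset$ or $S_t\ne S$, and the algorithm tries all the corresponding moves. When it stops, the sum on the left is thus at least $-\delta C$ for every partition. Hence $C\le(\rho+\delta)C^*/(1-2\delta)$. For the original instance the ratio is at most

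$$\frac{(1+\delta)(\rho+\delta)}{1-2\delta}\le\rho+\varepsilon.\qquad\square$$

### 5.3. CONSEQUENCES

The *threshold* of a problem is the infimum of the approximation ratios attainable for it in polynomial time.

**Corollary 3.** Fix a space of bounded doubling dimension and $\alpha\in[0,1]$, and allow loops. The threshold of (HL) equals the supremum over $q$ of the thresholds of (SA$_q$).

**Proof.** Theorem 2 gives one inequality. For the other, (SA$_q$) is the case $K=H$, $F=0$, $p=|H|$ of (HL). $\square$

By Proposition 1, this threshold exceeds one in the plane when $\alpha>0$, unless P = NP. A natural restriction on the flows removes the obstacle. The product-form gravity model makes $v_{ij}$ proportional to $\mu_i\mu_j$. We require only an upper bound of this form, so individual flows may be irregular or zero.

**Corollary 4.** Fix $b>0$. In spaces of bounded doubling dimension, (HL) has a PTAS on the instances that satisfy

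$$v_{ij}\le b\,\frac{\mu_i\mu_j}{\sum_{i'}\mu_{i'}}\qquad\text{for all }i\ne j.$$

**Proof.** It suffices to solve the instances built in Step 2 within a factor $1+\varepsilon$. We use correlation rounding; see Barak et al. [4] and Raghavendra and Tan [14].

Adding the initial loops preserves the hypothesis. With $\pi_j=\mu_j/\sum_{i\in I}\mu_i$, we thus have $v_{ij}\le b\mu_i\pi_j$ for distinct $i,j\in I$. Fix the auxiliary nodes at their hubs. Restrict each $i\in I$ to hubs within $\kappa d(i,H)$, which by taming does not change the optimum.

For a constant $h$, solve the LP whose variables are mutually consistent distributions of the hubs $Z_i$ on all sets of at most $h+1$ nodes. Draw $j_1,\dots,j_h$ independently from $\pi$, and draw $u$ uniformly from $\{0,\dots,h-1\}$. Sample $Z_{j_1},\dots,Z_{j_u}$ from their joint distribution. Then allocate all nodes independently according to their conditional distributions. Every node keeps its marginal distribution.

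For each $i$, the chain rule for mutual information gives

$$\sum_{u=0}^{h-1}\mathrm I\big(Z_i;Z_{j_{u+1}}\mid Z_{j_1},\dots,Z_{j_u}\big)\le\ln q .$$

Consider the total variation distance between the conditional law of $(Z_i,Z_j)$ and the product of its marginals. By the inequalities of Pinsker and Jensen, its average over $j\sim\pi$ and over the conditioning is at most $\sqrt{\ln q/(2h)}$.

The quantity $d(i,Z_j)$ has the same mean under the two laws, and $|d(Z_i,Z_j)-d(i,Z_j)|\le\kappa d(i,H)$. Hence the expected cost exceeds the LP value by at most

$$2b\kappa\sqrt{\frac{\ln q}{2h}}\ \sum_{i\in I}\mu_id(i,H).$$

The sum is a lower bound on the optimum, so a sufficiently large constant $h$ suffices. Enumerating the samples and using conditional expectations makes the algorithm deterministic. $\square$

## 6. CONCLUDING REMARKS

We have shown that, in fixed dimension, choosing the number and the locations of the hubs adds an arbitrarily small amount to the approximation ratio. Any future guarantee for (SA$_q$) that holds for every constant $q$ carries over to the $p$-hub median problem and to hub location with fixed costs. The exponents in our running times grow quickly as $\varepsilon$ decreases, and we make no claim about practical efficiency.

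Three questions remain. The first is the value of the threshold in the plane. For $\alpha>0$ it is greater than one unless P = NP, and it is at most $1+2/\pi$. The second is whether Theorem 2 extends to shortest path metrics of planar graphs, which need not have bounded doubling dimension. The third concerns the fixed link costs considered in [17], which our model covers only when they are proportional to the lengths of the links.

## APPENDIX

**Proof of Proposition 2.** Take an optimal LP solution, and let $(Z_i,Z_j)$ have its joint distribution for the pair $i,j$. Put $a_i=\mathbb E\,d(i,Z_i)$ and $t_{ij}=\mathbb E\,d(Z_i,Z_j)$.

Let $f$ be any random allocation in which each $f_i$ has the law of $Z_i$. Then

$$\mathbb E\,d(f_i,f_j)\le\mathbb E\,d(f_i,i)+\mathbb E\,d(i,Z_j)\le2a_i+t_{ij}.$$

Averaging with the symmetric inequality gives

$$\mathbb E\,d(f_i,f_j)\le a_i+a_j+t_{ij}.\tag{A-1}$$

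Hence $\mathbb E\,T(f)\le(1+\alpha)LP(S)$. To obtain such an $f$, order the hubs, draw one uniform number $U\in(0,1)$, and let every $f_i$ be the $U$-quantile of the law of $Z_i$.

In the plane, order the hubs by their projections on a uniformly random unit vector $\theta$. We use the facts

$$|x|\le|\langle x,\theta\rangle|+|\langle x,\theta^\perp\rangle|,\qquad\mathbb E_\theta|\langle x,\theta\rangle|=\frac2\pi|x| .$$

The quantile coupling is optimal on a line. So the component of $f_i-f_j$ along $\theta$ has expected length at most $(2/\pi)t_{ij}$. Inequality (A-1) holds for every pseudometric, so the perpendicular component has expected length at most $(2/\pi)(a_i+a_j+t_{ij})$. Therefore

$$\mathbb E\,T(f)\le\Big(1+\frac{2\alpha}{\pi}\Big)\sum_i\mu_ia_i+\frac4\pi\,\alpha\sum_{i\ne j}v_{ij}t_{ij}.$$

In both cases the rounding has only polynomially many outcomes, and we return the best one. $\square$
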